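# The Capacity of Random Walks to Rank Nodes in a Given Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pagerank transition probabilities can be learnt from pairwise preferences. Because the graph forbids some node orders, this is thought to be a more restrictive model than assigning free scores to nodes. We ask how restrictive it is on a given graph. Join two nodes whenever some node links to both, and let $c$ be the number of resulting components. On every directed graph with $n$ nodes, no dead ends and bounded outdegree, we show that the VC dimension of the attainable rankings is $n-c-O(\sqrt n)$. The main term depends neither on the teleport probability nor on the eccentricity allowed to the walk. The error term is sharp in $n$, outdegree and eccentricity, and no polynomial-time computable formula has a smaller order of error unless P = NP. We also show that the number of attainable rankings is $n^{n-c}e^{O(n)}$, and characterize the graphs that admit all $n!$ orders.

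## 1. Introduction

Consider learning to rank the $n$ nodes of a directed graph from preferences of the form $u\prec v$. Agarwal and Chakrabarti (2007) compared two hypothesis spaces for this task.

**Free scores:** Laplacian smoothing (Agarwal, 2006) may give any real score to any node. The graph enters only through the regularizer. Every order is available, and the resulting class of pair classifiers has VC dimension $n-1$ (Radinsky & Ailon, 2011).

**Random walks:** NetRank (Agarwal et al., 2006) requires the scores to be the Pagerank of a walk on the graph. Agarwal and Chakrabarti showed by example that this can exclude some orders, and suggested that the exclusion helps generalization. They also proposed two parameters to restrain the model further. One is the largest outdegree $D$. The other is the *eccentricity* $\rho$, the largest ratio between two transition probabilities out of a node.

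This leaves a quantitative question. Given a graph and a bound $\rho$, how many preferences can a learnt walk set independently of one another?

**Our contributions:** In Section 3 we answer the question for every graph. Let $c$ count the components of the co-citation relation, and let $\theta=(\rho-1)/(\rho+1)$. With uniform teleport, the VC dimension is
$$n-c-O\big(\sqrt{nD/\theta}\big).$$
The upper bound $n-c$ is a dimension count. The difficulty is the lower bound: scores that can move need not be able to cross, and moving one score disturbs everything downstream. We show that a slight reweighting of any graph creates nearly $n-c$ independent exact ties, which can then be broken at will.

In Section 4 we show that the error term cannot be improved, and that estimating the VC dimension within a small multiple of $\sqrt n$ is NP-hard. In Section 5 we count the attainable rankings, and decide when no order is excluded at all.

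**Consequences:** The VC dimension determines the distribution-free sample complexity of realizable learning up to constant factors (Ehrenfeucht et al., 1989; Hanneke, 2016), and $c$ is computable in linear time. Fix $\rho>1$ and suppose $D=o(n)$.

- A connected undirected graph has $c\le2$. Its walks have VC dimension $n-o(n)$, asymptotically the same as free scores.
- If every node has an in-link and at least two out-links, then $c\le n/2$. Asymptotically, Markov balance saves at most a factor of two. Binary de Bruijn graphs attain this factor.
- If the teleport distribution is also learnt, the VC dimension is $n-O(\sqrt n)$ on every graph, whatever its degrees.

## 2. Preliminaries and previous work

Let $G=(V,E)$ have $n\ge2$ nodes. Loops are allowed, but parallel edges are not. Node $u$ has out-neighbors $N(u)$ and outdegree $1\le d_u\le D$. For $S\subseteq V$, write $N(S)=\bigcup_{u\in S}N(u)$ and $x(S)=\sum_{u\in S}x_u$. The walk probability $\alpha\in(0,1)$ is fixed, and constants in $O(\cdot)$ may depend on it.

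A *walk* consists of a row-stochastic matrix $P$ that is positive exactly on $E$, and a positive teleport vector $b$ with $b(V)=n$. Its *score* is the solution of
$$x=b+\alpha P^\top x. \tag{1}$$
Thus $x\ge b$ and $x(V)=M:=n/(1-\alpha)$, and $x/M$ is the Pagerank vector. The reference walk has $b=\mathbf 1$ and transitions $Q_{uv}=1/d_u$ on $E$. Its score is $x^0$. We write $Z=I-\alpha Q^\top$, which is invertible.

The eccentricity of a walk is the largest of the ratios $P_{uv}/P_{uw}$, for $v,w\in N(u)$, and $b_v/b_w$, for $v,w\in V$. For $\rho\in(1,\infty]$ we consider two sets of scores:

- $X_\rho$ comes from walks of eccentricity at most $\rho$ with uniform teleport, $b=\mathbf 1$.
- $X_\rho^+$ comes from all walks of eccentricity at most $\rho$. This corresponds to letting NetRank choose the flows out of its dummy teleport node too.

We put $\theta=(\rho-1)/(\rho+1)$, with $\theta=1$ when $\rho=\infty$.

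A score $x$ labels the pair $(u,v)$ with 1 if $x_u<x_v$, and with 0 otherwise. This labeling is the *ranking* of $x$. A set of pairs is *shattered* by $X$ if scores in $X$ label it in every possible way. The largest size of such a set is $\mathrm{VC}(X)$.

Two nodes are *co-cited* if both lie in some $N(u)$. We call the connected components of this relation *classes*; a node without in-links is a class by itself. Let $c$ be the number of classes, and put
$$r=n-c.$$
For a class $C$, let $A(C)=\{u:N(u)\subseteq C\}$. Every node lies in exactly one $C$ and exactly one $A(C)$. Summing (1) over $C$, with $b=\mathbf 1$, gives $x(C)=|C|+\alpha x(A(C))$. Hence $X_\rho\subseteq x^0+T$, where
$$T=\{y\in\mathbb R^V:\ y(C)=\alpha\,y(A(C))\text{ for every class }C\}. \tag{2}$$
Equivalently, $y\in T$ when $Zy$ sums to zero on each class. So $\dim T=r$.

**Fact 1.** $\mathrm{VC}(X_\rho)\le r$ *and* $\mathrm{VC}(X^+_\rho)\le n-1$.

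*Proof.* Take more than $r$ pairs $(u_i,v_i)$. Some nontrivial combination $\sum_i\lambda_i(x_{v_i}-x_{u_i})$ is constant on $x^0+T$, and we may assume that some $\lambda_i>0$. Giving label 1 exactly to the pairs with $\lambda_i>0$ makes the constant positive. Giving it exactly to those with $\lambda_i<0$ makes the constant nonpositive. So one of these labelings is unattainable. For $X^+_\rho$, use the hyperplane $x(V)=M$ instead. □

Agarwal and Chakrabarti (2007) count orders in a few examples. Their stability bounds concern losses measured in score differences, and do not bound the VC dimension. The closest later work is by Contreras-Aso et al. (2023). They hold $P$ fixed, vary $b$, and prove that all orders occur exactly when every column sum of $P$ is below $1/\alpha$. Their argument perturbs the uniform score vector, and Lemma 6 extends this idea to partial ties. They also observe that edge weights have no effect on a directed cycle, which is a case of $r=0$.

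More is known about scores than about rankings. Fercoq et al. (2013) describe the attainable flows as a polytope and optimize over it. Kumar et al. (2015) recover transitions from a prescribed stationary distribution, and connectivity under co-citation appears in the related identifiability analysis of Maystre and Grossglauser (2017). We know of no earlier determination of the VC dimension, or of the number of rankings, for a general given graph.

## 3. Co-citation and capacity

We will show that Fact 1 is nearly an equality on every graph.

**Theorem 2.** *For every $G$ and every $\rho\in(1,\infty]$,*
$$r-49\sqrt{\frac{nD}{\alpha(1-\alpha)\theta}}\ \le\ \mathrm{VC}(X_\rho)\ \le\ r.$$

**Theorem 3.** *For every $G$ and every $\rho\in(1,\infty]$,*
$$\mathrm{VC}(X^+_\rho)\ge n-1-49\sqrt{\frac{n}{(1-\alpha)\theta}},\qquad \mathrm{VC}(X^+_\infty)\ge n-2-\frac{2\ln(2M)}{\ln(1/\alpha)}.$$

The parameters may vary with $n$. For instance, $\mathrm{VC}(X_\rho)=r-o(n)$ whenever $n\theta/D\to\infty$.

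We first find a box of attainable scores around $x^0$. We then locate a point with many ties inside the box, and finally break the ties.

### 3.1. A box of attainable scores

For each $u$, arrange the nodes of $N(u)$ in a path. The components of the union of these paths are the classes. Choose a spanning forest $F$ of the union, and root each of its trees. For each of the $r$ edges of $F$, name as its *witness* one node $u$ whose path contains it.

Let $\partial$ be the $n\times r$ incidence matrix of $F$. Its column $\partial_e$ is $+1$ at the child end of $e$ and $-1$ at the parent end. For $y\in T$, let $g_e(y)$ be the sum of $Zy$ over the subtree below $e$. Since $Zy$ sums to zero on each tree,
$$Zy=\partial g(y),$$
and $g:T\to\mathbb R^F$ is an isomorphism. Define
$$\|y\|_F=\max_{e\in F}|g_e(y)|,\qquad \mathcal B_\eta=\{x^0+y:\ y\in T,\ \|y\|_F<\eta\}.$$

For $X^+_\rho$ we use the same definitions with a single class $C=A(C)=V$, taking $F$ to be any path through all the nodes. We call this the *one-class setting*. In it, $T=\{y:y(V)=0\}$.

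**Lemma 4.** $\mathcal B_{\alpha\theta/(2D)}\subseteq X_\rho$. *In the one-class setting,* $\mathcal B_{\theta/2}\subseteq X^+_\rho$.

*Proof.* Let $\eta=\alpha\theta/(2D)$, and take $y\in T$ with $\|y\|_F<\eta$. Let $z^u$ be the sum of $g_e(y)\partial_e$ over the edges witnessed by $u$. This vector is supported on $N(u)$ and sums to zero. Its entries have absolute value below $2\eta$, because those edges lie on a path. Also $\sum_uz^u=Zy$.

For $t\in[0,1]$ put $x(t)=x^0+ty$. Whenever $x(t)$ is positive, define
$$P_{uv}(t)=Q_{uv}+\frac{t\,z^u_v}{\alpha\,x_u(t)}.$$
The rows of $P(t)$ sum to one, and
$$\mathbf 1+\alpha P(t)^\top x(t)=\mathbf 1+\alpha Q^\top x(t)+tZy=x(t).$$
If $x(t)\ge\mathbf 1$, then
$$|d_uP_{uv}(t)-1|<2\eta D/\alpha=\theta\quad\text{for all }(u,v)\in E. \tag{3}$$
Conversely, (3) makes $P(t)$ a walk of eccentricity at most $(1+\theta)/(1-\theta)=\rho$. Its score is $x(t)$, so $x(t)\ge\mathbf 1$.

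The set $\{t:x(t)\ge\mathbf 1\}$ is closed and contains 0. It is also open in $[0,1]$, since (3) is strict. So it contains 1, and $x^0+y\in X_\rho$.

In the one-class setting, take $P=Q$ and $b=\mathbf 1+\partial g(y)$. This walk has score $x^0+y$, and $|b_v-1|<\theta$ for all $v$. □

### 3.2. Creating ties

Rounding each score separately would violate (2), and the errors could add up along the trees of $F$. We instead round through a sequence of extreme points, following the method of Beck and Fiala (1981) and Karp et al. (1987). Two features of our problem keep the total error bounded. Each node occurs in at most two of the equations (2), and few nodes have large scores.

For $U\subseteq V$, let $W(U)$ be the space of vectors in $T$ that vanish outside $U$. The next lemma holds in both settings.

**Lemma 5.** *Let $0<\eta\le1$. There are $x\in\mathcal B_\eta$ and $U\subseteq V$ such that $\dim W(U)\le8\sqrt{M/\eta}$, and $x$ takes at most $26\sqrt{M/\eta}$ distinct values outside $U$.*

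*Proof.* Set
$$k_0=8\sqrt{M/\eta},\qquad \varepsilon=\frac{\eta}{205}\sqrt{k_0/M}<1.$$
We round to the grid $\gamma_j=(1+j\varepsilon)^2$, $j\ge0$. Assign to node $v$ the interval $I_v=[\gamma_j,\gamma_{j+1}]$ for which $\gamma_j\le x^0_v<\gamma_{j+1}$. Its length satisfies
$$|I_v|=\varepsilon(2\sqrt{\gamma_j}+\varepsilon)\le3\varepsilon\sqrt{x^0_v}. \tag{4}$$

Starting from $x=x^0$, we maintain $x\in x^0+T$ and $x_v\in I_v$ for all $v$. Let $U$ be the set of nodes with $x_v$ in the interior of $I_v$. Write $W=W(U)$ and $k=\dim W$. While $k>k_0$, we perform the following round.

*Counting the nodes that can move.* Let $S$ be the set of nodes at which some vector of $W$ is nonzero, so that $W=W(S)$. For each class put
$$t_C=|S\cap C|+|S\cap A(C)|.$$
Then $\sum_Ct_C=2|S|$. No $t_C$ equals 1, since the equation of $C$ in (2) would then force a coordinate in $S$ to vanish throughout $W$. Classes with $t_C=0$ impose no condition on vectors supported on $S$. Therefore
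$$k\ \ge\ |S|-|\{C:t_C>0\}|\ =\sum_{C:\,t_C\ge2}\Big(\frac{t_C}2-1\Big)\ \ge\ \frac25\sum_{C:\,t_C\ge10}t_C. \tag{5}$$

*Cutting the forest.* Give node $v$ the load $w_v=\mathbf 1[v\in S]+\sum_{u\in S}Q_{uv}$. Then $w(C)=t_C$, and $|(Zy)_v|\le w_v\|y\|_\infty$ for every $y\in W$.

Process the non-root nodes of $F$ from the leaves upward. At $v$, consider the part of its subtree still connected to $v$. If this part has load at least 10, cut the edge above $v$. The detached parts are disjoint and lie in classes with $t_C\ge10$. By (5), at most $k/4$ edges are cut. The cuts are made afresh in each round.

Call $v$ *heavy* if $x^0_v>4M/k$. There are at most $k/4$ heavy nodes. Hence
$$W'=\{y\in W:\ y_v=0\text{ for heavy }v,\ \ g_e(y)=0\text{ for cut }e\}$$
has codimension at most $k/2$ in $W$.

The subtree below an uncut edge consists of a part of load less than 10, together with whole subtrees that hang below cut edges. For $y\in W'$, the vector $Zy$ sums to zero on each of the latter. Thus
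$$\|y\|_F\le10\|y\|_\infty\qquad\text{for all }y\in W'. \tag{6}$$

*Moving.* The polytope $\{y\in W':x_v+y_v\in I_v\text{ for all }v\}$ is bounded and contains 0. Choose a vertex $y$ of it, and replace $x$ by $x+y$. Heavy nodes do not move, so (4) and (6) give
$$\|y\|_F\le60\,\varepsilon\sqrt{M/k}.$$
Nodes outside $U$ do not move either, so the new set $U'$ is contained in $U$. Moreover $W(U')\cap W'=\{0\}$. Indeed, a nonzero vector in the intersection would let us move both ways from $y$ within the polytope. Both spaces lie in $W$, so $\dim W(U')\le k/2$. This ends the round.

Each round at least halves $k$, and the last one starts with $k>k_0$. On termination $\dim W(U)\le k_0$, and
$$\|x-x^0\|_F\le60\,\varepsilon\sqrt{M/k_0}\sum_{i\ge0}2^{-i/2}<205\,\varepsilon\sqrt{M/k_0}=\eta.$$

Finally, suppose that $x$ takes $\ell$ distinct values outside $U$. These are grid points, and $x$ is positive with sum $M$. So
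$$M\ge\sum_{j<\ell}\gamma_j\ge\varepsilon^2\sum_{i=1}^{\ell}i^2\ge\frac{\varepsilon^2\ell^3}3.$$
This gives $\ell^3\le\frac38\cdot205^2\,(M/\eta)^{3/2}<26^3(M/\eta)^{3/2}$. □

Since $|U|\le\dim W(U)+c$, Lemmas 4 and 5 have a consequence of independent interest. Every graph has a walk with uniform teleport and eccentricity at most $\rho$ whose Pagerank takes only $c+O(\sqrt{nD/\theta})$ distinct values.

### 3.3. Breaking ties

For a score $x$, let $T_x=\{y\in T:y_u=y_v\text{ whenever }x_u=x_v\}$.

**Lemma 6.** *If $X$ contains a neighborhood of $x$ in $x+T$, then $\mathrm{VC}(X)\ge\dim T-\dim T_x$.*

*Proof.* Consider the functionals $y\mapsto y_v-y_u$ on $T$, for the pairs with $x_u=x_v$. Their common kernel is $T_x$, so some $\dim T-\dim T_x$ of them are linearly independent. A suitable $y\in T$ gives these any prescribed nonzero signs. For small $t>0$, the score $x+ty$ lies in $X$ and orders the corresponding pairs as prescribed. □

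*Proof of Theorem 2.* The upper bound is Fact 1. For the lower bound, apply Lemma 5 with $\eta=\alpha\theta/(2D)$, and let $x$ take $\ell$ values outside $U$.

A vector in $T_x$ is constant on each of the $\ell$ corresponding groups of nodes. If all these constants vanish, it lies in $W(U)$. Hence
$$\dim T_x\le\ell+\dim W(U)\le34\sqrt{M/\eta}.$$
The box $\mathcal B_\eta$ is open in $x^0+T$, and it lies in $X_\rho$ by Lemma 4. Now apply Lemma 6 and use $34\sqrt2<49$. □

*Proof of Theorem 3.* The first bound follows in the same way from the one-class setting, with $\eta=\theta/2$.

For the second, put $\beta=\sqrt\alpha$ and solve $x'=\mathbf 1+\beta Q^\top x'$. The entries of $x'$ lie between 1 and $n/(1-\beta)\le2M$. Round each of them up to an integer power of $1/\beta$. The result $x$ has $\ell\le2+2\ln(2M)/\ln(1/\alpha)$ distinct values. Since $x'\le x\le x'/\beta$,
$$\alpha Q^\top x\le\beta Q^\top x'<x'\le x.$$
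So $Zx>0$. Rescale $x$ to have sum $M$. Every nearby $\tilde x$ with that sum is the score of the walk $P=Q$, $b=Z\tilde x$. Lemma 6 applies with $\dim T=n-1$ and $\dim T_x=\ell-1$. □

**Comparison with KL regularization:** NetRank penalizes the divergence $\mathrm{KL}(p\|q)$ of its edge flow $p$ from the reference flow $q$, teleport edges included. The walks built in Lemma 4 pay very little. Each transition row, and the teleport distribution, is within a factor $1\pm\theta$ of its reference, and so has divergence at most $\theta^2$ (in nats).

Put $\phi=x/M$ and $\pi=x^0/M$. Convexity and data processing, applied to (1), give $\mathrm{KL}(\phi\|\pi)\le\alpha\,\mathrm{KL}(\phi\|\pi)+\theta^2$. The ordinary nodes carry total mass $1/(2-\alpha)$ in $p$ and $q$, and the chain rule gives
$$\mathrm{KL}(p\|q)\le\frac{\mathrm{KL}(\phi\|\pi)+\theta^2}{2-\alpha}\le\frac{\theta^2}{1-\alpha}.$$
For bounded $D$, even a hard KL budget therefore leaves VC dimension at least $r-o(n)$, provided the budget is $\omega(n^{-2})$.

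## 4. Sharpness of the error term

The error in Theorem 2 might seem to be a product of the rounding, or a sign that $c$ is too crude a parameter. The next two results rule out both explanations.

**Theorem 7.** *There are $a_1,a_2>0$, depending only on $\alpha$, with the following property. Let $D\ge2$, $\rho\in(1,\infty]$ and $n\ge a_1(D/\theta)\ln^2(D/\theta)$. Then some graph with $n$ nodes and outdegree at most $D$ has*
$$\mathrm{VC}(X_\rho)\le r-a_2\sqrt{nD/\theta}.$$

The lower bound of Theorem 2 is vacuous for $n\le D/\theta$. Up to the logarithmic factor, Theorem 7 therefore covers its whole useful range.

**Theorem 8.** *Fix a rational $\alpha$, and fix $\rho>1$ rational or infinite. For some $a_3>0$, it is NP-hard to estimate $\mathrm{VC}(X_\rho)$ within additive error $a_3\sqrt n$, even when $D=2$.*

Both proofs use trees that hold a score near a prescribed value. In an *in-tree*, each non-root node has one out-link, which goes to its parent. Let $m=\lceil1/(1-\alpha)\rceil$.

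**Lemma 9.** *For $t\ge m$ and $0<\tau\le1/2$, there is an in-tree with $O(t+\ln(1/\tau))$ nodes and the following property. If it receives no other links, its root has score in $[t-\tau,t]$, and its other nodes have scores below $m+1$.*

*Proof.* Put $t_0=t$. If $t_j\ge m$, then $(t_j-1)/\alpha\ge m$. So we can write
$$(t_j-1)/\alpha=k_j+t_{j+1},$$
with an integer $k_j\ge0$ and $t_{j+1}\in[m,m+1)$.

Let $L=\lceil\ln(m/\tau)/\ln(1/\alpha)\rceil$. Take a path $v_L\to\dots\to v_0$, and attach $k_j$ leaves to $v_j$ for each $j<L$. The leaves and $v_L$ have score 1. By backward induction, $v_j$ has score $t_j-\alpha^{L-j}(t_L-1)$, which gives the claims about scores. The size bound follows from $k_0\le t/\alpha$ and $k_j\le m/\alpha$ for $j\ge1$. □

The two constructions share a frame. We take disjoint in-trees with parameters $t\ge m+2$, and call their roots *targets*. We add *controllers*, which have no in-links and link only to targets. Every target has a single out-link, to a sink whose only out-link is a loop. Finally, we attach enough extra leaves to the sink to keep it above every target.

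Only controllers have a choice of transitions, and they cannot change the sum of the target scores. So all non-target scores are constant. The sink stays above the targets, and all other nodes stay below them. Only comparisons between two targets can vary.

*Proof of Theorem 7.* Let $\Lambda=D/\theta\ge2$ and $h=\lfloor a\sqrt{n\Lambda}/D\rfloor$, for a small constant $a\le1$. Once $a$ is chosen, a large $a_1\ge1$ ensures $h\ge1$. Use $h$ controllers, each linking to its own $D$ targets. There are then $\nu=hD\ge a\sqrt{n\Lambda}/2$ targets, and $r=h(D-1)\ge\nu/2$.

Build target $i$ with $t=m+2+65i/\Lambda$ and $\tau=1/\Lambda$. The reference scores of distinct targets differ by at least $\delta=64/\Lambda$. Before adding the extra leaves, we have used
$$O(\nu^2/\Lambda+\nu\ln\Lambda)=O(an)$$
nodes, and all target scores are $O(an)$. Make all remaining nodes extra leaves. For small $a$ there are at least $n/2$ of them, so the sink has score at least $\alpha n/2$ and stays on top.

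In a walk of eccentricity at most $\rho$, each link of a controller $u$ has probability at least $1/(\rho D)$. Hence
$$\sum_{v\in N(u)}|P_{uv}-1/D|\le2(1-1/\rho)\le4\theta,$$
and so $\|x-x^0\|_1\le4\theta h$.

Suppose two targets compare differently under $x$ and $x^0$. Charge the pair to the one that moved further, say by $\mu$. The other had reference score within $2\mu$ of it, so this target receives at most $4\mu/\delta$ charges. In total, at most $16\theta h/\delta=\nu/4$ unordered pairs change.

A shattered set never contains both $(u,v)$ and $(v,u)$, and some score reverses all of its reference labels. Therefore $\mathrm{VC}(X_\rho)\le\nu/4\le r-\nu/4$. Take $a_2=a/8$. □

*Proof of Theorem 8.* For some $\epsilon>0$, it is NP-hard to estimate the independence number of a cubic graph within a factor $1+\epsilon$ (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). Let $H$ be a cubic graph on $\{1,\dots,k\}$, and put $\lambda=\alpha\theta/2$.

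For each vertex $i$, build two targets $i$ and $i'$ with
$$t_i=m+2+5i,\qquad t_{i'}=t_i+\tfrac32\alpha+\tfrac52\lambda,\qquad\tau=\lambda/4.$$
For each edge $e=\{i,j\}$ of $H$, add a controller that links to $i$ and $j$. The sink needs $O(k)$ extra leaves. The whole graph has $n=O(k^2)$ nodes and is built in polynomial time.

Write $P_{ei}=(1+\theta\sigma_{ei})/2$, so that $\sigma_{ej}=-\sigma_{ei}$. The eccentricity bound allows exactly $\sigma_{ei}\in[-1,1]$, with the endpoints excluded if $\rho=\infty$. Then
$$x_i-x_{i'}=\lambda\Big(\sum_{e\ni i}\sigma_{ei}-\kappa_i\Big)$$
for a constant $\kappa_i\in[9/4,11/4]$. Both scores stay in $[t_i-1,t_i+3]$. So the only comparisons that vary are those of $i$ with $i'$.

A shattered set uses each vertex $i$ at most once. One of its labelings has $x_i\ge x_{i'}$ for every vertex used. Since $\kappa_i>2$, this forces $\sigma_{ei}>0$ on all three edges at each such vertex. These vertices are therefore independent in $H$.

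Conversely, the vertices of an independent set share no controllers. Their sums $\sum_{e\ni i}\sigma_{ei}$ range independently over $(-3,3)$, so their pairs $(i,i')$ are shattered.

Thus $\mathrm{VC}(X_\rho)$ equals the independence number of $H$, which is at least $k/4$. Since $\sqrt n=O(k)$, a small enough $a_3$ would give an estimate within a factor $1+\epsilon$. □

## 5. Counting rankings

The same parameter $r$ governs the number of rankings.

**Theorem 10.** *Let $r\ge1$, and let $R$ be the number of rankings induced by $X_\rho$. Then*
$$(1-\alpha)^c\Big(\frac{\alpha\theta}{DM}\Big)^r(r!)^2\ \le\ R\ \le\ \Big(\frac{en^2}{r}\Big)^r.$$
*In particular, $\ln R=r\ln n+O(n)$ for fixed $D$ and $\rho$.*

*Proof.* A class of VC dimension at most $r$ on $s\ge r$ points has at most $(es/r)^r$ members (Sauer, 1972). With Fact 1, this gives the upper bound.

For the lower bound we compare volumes. Let $\eta=\alpha\theta/(2D)$, and project $\mathcal B_\eta$ onto the $r$ non-root coordinates of $F$. The image has volume $(2\eta)^r|\det J|$, where $J$ consists of the non-root rows of $Z^{-1}\partial$. Let $E_0$ be the $n\times c$ matrix whose columns are the unit vectors of the roots. Then
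$$|\det J|=\big|\det[\,Z^{-1}\partial\mid E_0\,]\big|=\frac{\big|\det[\,\partial\mid ZE_0\,]\big|}{\det Z}.$$
The denominator equals $\exp\big(-\sum_{j\ge1}\alpha^j\operatorname{tr}(Q^j)/j\big)$, and so lies in $(0,1]$.

In the numerator, add to each root row all other rows of its class. The root rows become $[\,0\mid I-\alpha\Phi\,]$. Here $\Phi$ is the 0–1 matrix of the map that sends each class to the class its root links into. The non-root rows of $\partial$, suitably ordered, are triangular with unit diagonal. So the numerator is $\det(I-\alpha\Phi)$. This is the product of $1-\alpha^L$ over the cycles of the map, where $L$ is the cycle length. Hence $|\det J|\ge(1-\alpha)^c$.

The projection lies in the simplex $\{z\ge0:\sum_iz_i\le M\}$. Each strict order of the coordinates occupies volume $M^r/(r!)^2$ of this simplex. Dividing the two volumes, and using Lemma 4, gives the lower bound.

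The last assertion follows from $r!\ge(r/e)^r$ and $r\ln(n/r)\le n/e$. □

Even when $c=1$, some orders may be missing. We close by deciding when none is.

**Theorem 11.**

1. *$X_\infty$ attains all $n!$ strict orders if and only if $|N(S)|>|S|$ for every nonempty proper $S\subset V$.*
2. *$X^+_\infty$ attains them all if and only if $|N(S)|>\alpha|S|$ for every nonempty $S\subseteq V$.*

The first condition does not involve $\alpha$. It says that the adjacency matrix is fully indecomposable, and its link to doubly stochastic matrices is classical (Brualdi & Ryser, 1991). The second part extends the criterion of Contreras-Aso et al. (2023) to learnt transitions.

*Proof.* Suppose all orders occur. Given a nonempty $S$, let $f=\mathbf 1_{N(S)}-\alpha\mathbf 1_S$. By (1), every score satisfies $f^\top x\ge b(N(S))$. Choose a score with $x_u>x_v$ whenever $f_u<f_v$. Expanding $\sum_{u,v}(f_u-f_v)(x_u-x_v)\le0$ gives
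$$b(N(S))\le f^\top x\le\frac{f(V)\,x(V)}n=\frac{|N(S)|-\alpha|S|}{1-\alpha}.$$
The left side is positive, which proves necessity in part 2. If $S$ is proper, then $f$ is not constant and the second inequality is strict. With $b=\mathbf 1$ this yields $|N(S)|>|S|$.

Now assume the condition in part 1. View $G$ as a bipartite graph from tails to heads. Deleting both ends of any edge leaves a graph that satisfies Hall's condition. So every edge lies in a perfect matching. Averaging all perfect matchings gives a doubly stochastic $P$ with support $E$, and its score is constant.

Next we show that $c=1$. Taking $|S|=n-1$ shows that $N(V)=V$. If $c\ge2$, then no $A(C)$ equals $V$, so $|A(C)|<|C|$ for every class. Summing over classes gives $n<n$, a contradiction.

In the variables $p_{uv}=x_uP_{uv}$, the walks with $b=\mathbf 1$ are exactly the positive solutions of a linear system, and $x$ depends linearly on $p$. So $X_\infty$ is open in its affine hull. By Lemma 4 and $c=1$, this hull is the hyperplane $x(V)=M$. Small perturbations of the constant score now give every order.

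Finally, assume the condition in part 2. The fractional form of Hall's theorem gives a stochastic $P$, supported within $E$, whose column sums are at most $\max_S|S|/|N(S)|<1/\alpha$. Mixing in a little of $Q$ makes the support exactly $E$ and keeps the column sums below $1/\alpha$. Then $b=(I-\alpha P^\top)x$ is a valid teleport vector for every $x$ of sum $M$ close to the constant vector. □

## 6. Conclusion

We determined how much ranking freedom a graph leaves to a learnt random walk. Each co-citation class imposes one conservation law. All but $O(\sqrt{nD/\theta})$ of the remaining degrees of freedom can be turned into independently chosen preferences. The loss can be this large, and for bounded degree it is NP-hard to estimate to a smaller order.

On graphs with few classes, Markov balance with a fixed eccentricity bound thus has essentially the same VC dimension as free scores, as long as $D=o(n)$. Its advantage in experiments must come from elsewhere, for example from margins or from the distribution of the preferences. We leave open the sharp error term for learnt teleport at finite $\rho$.

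## References

Agarwal, A., & Chakrabarti, S. (2007). Learning random walks to rank nodes in graphs. *ICML*.

Agarwal, A., Chakrabarti, S., & Aggarwal, S. (2006). Learning to rank networked entities. *SIGKDD Conference* (pp. 14–23).

Agarwal, S. (2006). Ranking on graph data. *ICML* (pp. 25–32).

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, *237*, 123–134.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, *3*, 1–8.

Brualdi, R. A., & Ryser, H. J. (1991). *Combinatorial matrix theory*. Cambridge University Press.

Chlebík, M., & Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, *354*, 320–338.

Contreras-Aso, G., Criado, R., & Romance, M. (2023). Can the PageRank centrality be manipulated to obtain any desired ranking? *Chaos*, *33*. arXiv:2211.12929.

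Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, *82*, 247–261.

Fercoq, O., Akian, M., Bouhtou, M., & Gaubert, S. (2013). Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Transactions on Automatic Control*, *58*, 134–148. arXiv:1011.2348.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, *17*.

Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., & Vazirani, V. V. (1987). Global wire routing in two-dimensional arrays. *Algorithmica*, *2*, 113–129.

Kumar, R., Tomkins, A., Vassilvitskii, S., & Vee, E. (2015). Inverting a steady-state. *WSDM*.

Maystre, L., & Grossglauser, M. (2017). ChoiceRank: Identifying preferences from node traffic in networks. *ICML*.

Radinsky, K., & Ailon, N. (2011). Ranking from pairs and triplets: Information quality, evaluation methods and query complexity. *WSDM*.

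Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*, 145–147.
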